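# Space Complexity of Selection in Estimation of Distribution Algorithms with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much space an estimation of distribution algorithm needs to model one round of selection from the uniform distribution, when its model may be approximate and may have hidden variables. The fitness function is a random additive function of fixed order $k\ge2$, with $n$ variables and $cn$ local functions. The model is any sum-product network, a class that contains junction trees with hidden variables and their mixtures.

We classify the monotone selection rules that depend on the standardized fitness and grow at most exponentially. Mixtures of Boltzmann rules can be approximated in space $2^{O(\sqrt n)}$. Every other rule, including tournament selection, needs space $2^{\Omega(n)}$ for some constant error in total variation, once $c$ is large enough. For truncation selection and continuously distributed fitness values, the exponential bound holds whenever the treewidth is linear. Born machines approximate all these rules to any fixed accuracy in polynomial space.

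For exact models we prove a further barrier. If $k\ge6$ and $c$ is large, proportional selection with the minimum fitness subtracted needs exponential space, both in Born machines and in junction trees with hidden variables.

**Keywords**

Estimation of distribution algorithms, space complexity, selection, additive fitness functions, hidden variables, sum-product networks.

## 1 Introduction

An *estimation of distribution algorithm* (EDA) samples a population, selects its fitter members, and fits a probabilistic model to them. Gao and Culberson (2005) asked how large the model has to be. They showed that the exact models of the factorized distribution algorithm (Mühlenbein et al., 1999) and of Bayesian network algorithms take space exponential in the treewidth of the interaction graph. They also showed that sparse random additive functions can have linear treewidth.

Their analysis covers neither approximation nor hidden variables, and both matter. Practical factorizations are approximate (Mühlenbein and Höns, 2005). One hidden variable can remove the dependence on treewidth altogether: for these functions, $p(x)\propto f(x)$ is a mixture of $O(n)$ product distributions. It is therefore unclear whether selection by itself forces a large model.

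We study this question for the first generation on random additive functions. The answer depends on the selection rule.

1. Among monotone rules of the standardized fitness with at most exponential growth, the mixtures of Boltzmann rules are the only ones that subexponential sum-product networks approximate at every density (Theorems 4.2 and 4.5).
2. For continuously distributed fitness values, approximating truncation selection by such networks takes exponential space when the treewidth is linear, and subexponential space when it is sublinear (Theorems 4.1 and 4.6).
3. Born machines, which have been used in EDAs (Gardiner and Lopez-Piqueres, 2024), approximate all these rules to any fixed accuracy in polynomial space (Theorem 4.3).
4. For order at least 6 and large density, even Born machines need exponential space to represent $p\propto f-\min f$ exactly (Theorem 4.7).

Arguments based on mutual information or rank cannot give the lower bounds in the first two results. The selected distribution has bounded relative entropy from the uniform one, and it is close to a function of polynomial rank across every cut. We show instead that a small model of nearly full entropy leaves a Gaussian residue in the fitness. For the inner product of two blocks of variables, this phenomenon underlies the Gap-Hamming lower bound of Chakrabarti and Regev (2012), which is the closest earlier work. Theorem 4.4 establishes it for general sparse polynomials and any fixed number of blocks, with the full variance that the classification requires.

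Separations between squared and nonnegative models are known for exact representations of specially designed functions (Glasser et al., 2019; Loconte et al., 2024). Ours holds at constant error on typical instances. The fourth result is a lower bound on positive semidefinite rank. Such bounds were developed for relaxations serving whole families of instances (Lee et al., 2015), and have recently become exponential (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578). Ours concerns a single random instance, with the model and the cut chosen after that instance is known.

Section 2 defines the selection rules. Section 3 describes the fitness functions and the models. Section 4 proves the space bounds, and Section 5 concludes.

## 2 Selection in Estimation of Distribution Algorithms

We write the search space as $\{-1,1\}^n$. Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ under the uniform distribution. The *standardized fitness* is $z=(f-\bar f)/\sigma$. Throughout, $N$ is a standard normal variable and $\Phi$ is its distribution function.

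**Definition 2.1.** *A selection function is a nondecreasing function $\varphi:\mathbb R\to[0,\infty)$ of at most exponential growth with $E\varphi(N)=1$. Its selected distribution is $p_\varphi(x)\propto\varphi(z(x))$.*

This is the distribution that an EDA with an infinite population must model in its first generation. We measure approximation by the total variation distance $\mathrm{TV}$.

**Definition 2.2.** *A selection function is a Boltzmann mixture if $\varphi(t)=\int e^{\beta t}\,d\pi(\beta)$ for a finite positive measure $\pi$ on a bounded interval $[0,B]$.*

**Example 2.1.** Boltzmann selection of intensity $\beta$ has $\varphi(t)=e^{\beta t-\beta^2/2}$. Since $z$ is asymptotically normal (Lemma 3.1), the usual rank-based rules fit Definition 2.1 up to an error $o(1)$. Truncation has $\varphi(t)\propto1[t\ge t_0]$, and a tournament of size $j\ge2$ has $\varphi=j\Phi^{j-1}$. These two are bounded and nonconstant, so they are not Boltzmann mixtures.

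## 3 Additive Functions, Cut Variance, and Models with Hidden Variables

### 3.1 The Random Model

We use the pure random model of Gao and Culberson (2005).

**Definition 3.1.** *Fix $k\ge2$, $c>0$, and a distribution $\nu$ on $[0,1]$ of positive variance. Let $m=\lfloor cn\rfloor$. An instance of $\mathcal F(n,m,k)$ is $f=\sum_e f_e$, where the scopes $e$ are $m$ distinct uniformly random $k$-sets of variables. All table entries of the local functions $f_e$ are independent with law $\nu$.*

We call $c$ the *density*. "With high probability" means with probability tending to 1 as $n\to\infty$, the other parameters being fixed.

### 3.2 Cut Variance of Additive Functions

Let $\chi_S(x)=\prod_{i\in S}x_i$, and let $\hat g(S)$ be the coefficient of $\chi_S$ in the Walsh expansion of $g$.

**Definition 3.2.** *Fix $k$ and $C$. Write*
$$g=\hat g(\emptyset)+n^{-1/2}\sum_{S\ne\emptyset}w_S\chi_S,\qquad D_i=\sum_{S\ni i}|w_S|.$$
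*We call $g$ tame if it has degree at most $k$, at most $Cn$ of the $w_S$ are nonzero, and $\sum_iD_i^3\le Cn$.*

By Hölder's inequality, $\sum_iD_i$ and $\sum_iD_i^2$ are then $O(n)$. In particular, $g$ has bounded variance and its range has length $O(\sqrt n)$.

**Definition 3.3.** *For a partition $\mathcal P$ of the variables, the cut variance $v(g,\mathcal P)$ is the sum of $\hat g(S)^2$ over the sets $S$ that meet at least two parts. A $\rho$-partition has at most $3/\rho$ parts, each of size at most $\rho n$.*

A *test function* is a 1-Lipschitz function $h:\mathbb R\to[-1,1]$. For two laws on $\mathbb R$, let $d$ be the supremum of the differences of their expectations over test functions. This distance metrizes weak convergence.

**Lemma 3.1.** *Let $g$ be tame with mean zero. Under the uniform distribution, the $d$-distance between $g$ and $\sqrt{\operatorname{Var}g}\,N$ tends to zero, and $Ee^{a|g|}$ is bounded for every fixed $a$.*

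*Proof.* Delete the terms containing a variable with $D_i>L$, and those with $|w_S|<1/L$. The deleted terms have total variance $O(1/L)$. Each variable now lies in at most $L^2$ terms, each bounded by $L/\sqrt n$. Apply the central limit theorem for dependency graphs of bounded degree (Janson, 1988), and let $L\to\infty$.

The exponential moments are bounded by McDiarmid's inequality, since flipping $x_i$ changes $g$ by at most $2D_i/\sqrt n$. □

Applied to linear combinations, the lemma also gives joint normal limits.

Write $z=z_1+z_2$, where $z_1$ consists of the Walsh terms of degree one. Put $u=k/(2^k-1)$, which lies in $(0,1)$.

**Lemma 3.2.** *Each of the following holds with high probability for $\mathcal F(n,m,k)$.*

1. *The function $z$ is tame, with $C=C(k,c,\nu)$, and $\operatorname{Var}z_1=u+o(1)$.*
2. *Given $\varepsilon>0$, for a suitable $\rho>0$ and all sufficiently large $c$, every $\rho$-partition satisfies $v(z_2,\mathcal P)\ge1-u-\varepsilon^2$.*
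3. *Suppose $\nu$ has no atoms. Given $\tau>0$, there is a constant $v_*>0$ such that, if the treewidth is at least $\tau n$, every $(\tau/2)$-partition satisfies $v(z,\mathcal P)\ge v_*$.*

*Proof.* (1) Let $d_i$ be the number of scopes containing $i$. Standard moment estimates show that, with high probability, $\sum_i d_i^3=O(n)$ and no pair of variables lies in three scopes. Condition on such scopes.

For nonempty $S\subseteq e$, the coefficient $\hat f_e(S)$ has mean zero and variance $2^{-k}\operatorname{Var}\nu$. Hence, for $j\ge1$, the sum $\sum_{|S|=j}\hat f(S)^2$ has mean $m\binom kj2^{-k}\operatorname{Var}\nu$. Changing the table $f_e$ changes this sum by $O(\max_{i\in e}d_i)$, so its variance is $O(n)$ by the Efron–Stein inequality. This gives
$$\sigma^2\sim(1-2^{-k})\,m\operatorname{Var}\nu$$
and the value of $\operatorname{Var}z_1$. Tameness follows from $D_i=O(d_i)$.

(2) Fix a $\rho$-partition. A random scope has two variables in a common part with probability at most $k^2\rho$. By Hoeffding's inequality, more than $2k^2\rho m$ scopes do so with probability at most $\exp(-2k^4\rho^2m)$. For large $c$, this permits a union bound over the at most $(3/\rho)^n$ partitions.

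Every uncut term of degree at least two comes only from such scopes, and from at most two of them. By Parseval's identity, these terms have total squared weight at most $4k^2\rho m$. Divide by $\sigma^2$ and choose $\rho$ small. The choice does not depend on $c$.

(3) Adding all variables of the cut scopes to every part gives the bags of a tree decomposition. So at least $\tau n/(2k)$ scopes are cut. The coefficients $\hat f(e)=\hat f_e(e)$ are independent, identically distributed and almost surely nonzero. For a small constant $a>0$, at most $\tau n/(4k)$ of them have absolute value below $a$, with high probability. The cut variance is therefore at least $a^2\tau n/(4k\sigma^2)$. □

### 3.3 Models for Sampling Distributions

**Sum-product networks**

**Definition 3.4.** *A sum-product network is an arithmetic circuit whose leaves are nonnegative functions of at most one variable. Every other gate adds or multiplies two inputs. The scope of a gate is the set of variables below it, and the inputs of a product must have disjoint scopes. The size is the number of gates.*

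A junction tree with $s$ table entries, with or without finite hidden variables, gives a network of size polynomial in $s$ (Darwiche, 2003; Poon and Domingos, 2011). The class thus covers approximate junction-tree factorizations, latent trees, and mixtures whose components have different structures. It does not cover Bayesian networks of large treewidth at a cost comparable to their tables.

The next lemma iterates a standard decomposition (see Martens and Medabalimi, 2014).

**Lemma 3.3.** *Fix $0<\rho<1$ and let $n$ be large. A distribution computed by a network of size $s$ is a mixture of at most $s^{3/\rho}$ distributions, each of which is a product over the parts of some $\rho$-partition.*

*Proof.* Consider a network $F$ on $n'\ge2$ variables. If its scope has more than $2n'/3$ variables, descend through inputs of larger scope to a gate $g$ whose scope has size in $(n'/3,2n'/3]$. This gate cannot lie below both inputs of a product, so
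$$F=gh+F|_{g=0}.$$
To compute $h$, set $g=1$, and at every sum above $g$ drop any input that does not lead to $g$. The resulting network has size at most $s$ and avoids the scope of $g$.

Repeat with $F|_{g=0}$ until its scope has at most $2n'/3$ variables. This writes $F$ as a sum of at most $s$ products of two networks of size at most $s$, on complementary sets of at least $n'/3$ variables each.

Now split every factor on more than $\rho n$ variables in the same way. The final parts have more than $\rho n/3$ variables, so every term undergoes fewer than $3/\rho$ splits. Normalizing the nonzero terms gives the mixture. □

**Born machines**

**Definition 3.5.** *A Born machine of bond dimension $r$ is a distribution*
$$q(x)=\big(a^TM_1(x_1)\cdots M_n(x_n)\,b\big)^2,$$
*for some ordering of the variables, where the $M_i(x_i)$ are real $r\times r$ matrices.*

It has $O(nr^2)$ parameters and can be sampled in time polynomial in $n$ and $r$.

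**Definition 3.6.** *A cut $(L_1,L_2)$ of the variables is balanced if both sides have at least $n/3$ variables. The psd rank of $F\ge0$ across it is the least $r$ such that*
$$F(x)=\operatorname{Tr}\big(A_1(x_{L_1})A_2(x_{L_2})\big)$$
*with real positive semidefinite $r\times r$ matrices $A_1,A_2$.*

Cutting a Born machine in the middle gives psd rank at most its bond dimension. In a junction tree with hidden variables, some bag makes the two sides of a balanced cut conditionally independent. The psd rank across that cut is at most the size of that bag's table, with diagonal matrices.

## 4 Space Complexity of Selection

Throughout this section, $f$ is an instance of $\mathcal F(n,m,k)$ and $\varphi$ is a fixed selection function. By Lemmas 3.1 and 3.2, $E\varphi(z)\to1$, and the density of $p_\varphi$ relative to the uniform distribution is bounded in $L^2$.

### 4.1 Cases with Small Models

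We begin with three upper bounds.

**Theorem 4.1.** *With high probability, $p_\varphi$ is within distance $o(1)$ of a junction tree with hidden variables of size $2^wn^{O(1)}$, where $w$ is the treewidth of $f$.*

*Proof.* Round the table entries to multiples of $n^{-2}$. This changes $z$ uniformly by $o(1)$. By monotonicity and Lemma 3.1, it changes $p_\varphi$ by $o(1)$.

Take a rooted binary tree decomposition with $O(n)$ bags, and assign each local function to a bag. Give each bag a hidden variable holding the sum of the local functions in its subtree. These variables have polynomially many values, and their defining equations are local. The weight $\varphi$ depends only on the variable at the root. □

**Theorem 4.2.** *If $\varphi$ is a Boltzmann mixture, then for every $c>0$, with high probability, $p_\varphi$ is within distance $o(1)$ of a mixture of $2^{O(\sqrt n)}$ product distributions.*

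*Proof.* Write $a_S=\hat z(S)$. Then $\sum a_S^2=1$, and tameness gives $\sum|a_S|=O(\sqrt n)$ and $\sum|a_S|^3=O(n^{-1/2})$. Uniformly in $x$ and in $\beta\in[0,B]$,
$$\prod_S(1+\beta a_S\chi_S)=\exp\big(\beta z-\beta^2/2+O(n^{-1/2})\big).\tag{1}$$

Let $J$ contain each $S$ independently with probability $\beta|a_S|$. The left side of (1) equals
$$E_J\prod_{S\in J}\big(1+\operatorname{sgn}(a_S)\chi_S\big).$$
The sets with $|J|>L\sqrt n$ contribute at most $2^{-L\sqrt n}E4^{|J|}\le2^{-L\sqrt n}e^{O(\sqrt n)}$. The right side of (1) is at least $e^{-O(\sqrt n)}$, so this contribution is negligible for a large constant $L$.

Every remaining term is a nonnegative function of at most $kL\sqrt n$ variables. Integrating against $e^{\beta^2/2}d\pi(\beta)$ shows that $p_\varphi$ is within $o(1)$ of a mixture of uniform distributions on subcubes, each of density at most $2^{kL\sqrt n}$. Sample $\lceil n2^{kL\sqrt n}\rceil$ components independently and average them. The expected squared $L^2$ error in the density is at most $1/n$. □

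**Theorem 4.3.** *For every $\varphi$, $c$ and $\varepsilon>0$, with high probability, $p_\varphi$ is within distance $\varepsilon$ of a Born machine of bond dimension $n^{O(1)}$. The exponent depends only on $\varphi$ and $\varepsilon$.*

*Proof.* Choose a polynomial $P$ with $\|P(N)-\sqrt{\varphi(N)}\|_2\le\varepsilon/4$. By Lemma 3.1, the same bound holds up to $o(1)$ with $z$ in place of $N$. Hence $q\propto P(z)^2$ is within $\varepsilon/2+o(1)$ of $p_\varphi$.

The function $P(z)$ has at most $(Cn+1)^{\deg P}$ Walsh terms. Each is a product over the variables, so diagonal matrices of that dimension represent $P(z)$. □

### 4.2 The Gaussian Residue

Let $\mathrm{KL}(\mu)$ be the relative entropy of $\mu$ from the uniform distribution. We use the inequality of Marton (1986): a distribution $\mu$ on at most $n$ bits can be coupled with the uniform distribution at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu)/2}$.

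The next theorem says that a block-product distribution of nearly full entropy can shift the fitness, but cannot suppress the fluctuation due to the cut terms. Its proof combines a Gaussian observation, as in Eldan (2020), with the two-copy argument for random projections (Diaconis and Freedman, 1984).

**Theorem 4.4.** *Fix $k,C,r$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for large $n$. Let $g$ be tame on at most $n$ variables, and let $\mathcal P$ have at most $r$ parts. Let $\mu$ be a product over these parts with $\mathrm{KL}(\mu)\le\delta n$. Then every test function $h$ satisfies*
$$E_\mu h(g)\ \ge\ \inf_{a\in\mathbb R}Eh\big(a+\sqrt{v(g,\mathcal P)}\,N\big)-\varepsilon.$$

*Proof.* We use induction on $r$. For $r=1$ the cut variance is zero and the claim is trivial. For the inductive step, it suffices to obtain an error $o(1)$ along any sequence with $n\to\infty$ and $0<\delta\to0$.

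Let $X$ be the variables of the last part and $y$ the others. Under $\mu$ they are independent. Write
$$g=g_0(y)+g_1(X)+G(X,y),$$
where $G$ consists of the terms involving both. Then $G=\langle U(X),\theta(y)\rangle$, where
$$U_A(X)=\chi_A(X),\qquad\theta_A(y)=n^{-1/2}\sum_{B\ne\emptyset}w_{A\cup B}\chi_B(y).$$
Here $A$ ranges over the at most $Cn$ nonempty subsets of the last part that occur in $G$.

Let $v_1$ be the variance of $G$ under the uniform distribution. Omitting the partitions from the notation, we have $v(g)=v(g_0)+v_1$. Passing to a subsequence, we may assume that $v_1$ converges.

*Step 1: Stability.* Suppose $y$ and $y'$ differ on a set $Z$. Put $D_S^*=\max_{i\in S}D_i$. Since $\sum_B|w_{A\cup B}|\le D_i$ for $i\in A$, the Cauchy–Schwarz and Hölder inequalities give
$$
\begin{aligned}
|\theta(y)-\theta(y')|^2&\le\frac4n\sum_{S\cap Z\ne\emptyset}|w_S|D_S^*\\
&\le\frac4n\Big(\sum_{i\in Z}D_i\Big)^{1/2}\Big(\sum_iD_i^3\Big)^{1/2}
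=O\big((|Z|/n)^{1/3}\big).
\end{aligned}\tag{2}
$$
By symmetry and Parseval's identity, if $X$ and $X'$ differ on $Z$ and $\tilde y$ is uniform, then
$$E_{\tilde y}\big(G(X,\tilde y)-G(X',\tilde y)\big)^2=O\big((|Z|/n)^{1/3}\big).\tag{3}$$

*Step 2: Side information.* Let $Y_1$ be $g_1(X)$ rounded to a multiple of $n^{-1/2}$. Let $Y_2=U(X)+\lambda\xi$, where $\xi$ is an independent standard Gaussian vector and $\lambda=\delta^{-1/24}$. Put $Y=(Y_1,Y_2)$ and $\bar U=E[U(X)\mid Y]$.

A conditional mean is the best predictor in mean square. Comparing it with $Y_2$, we get for every fixed vector $\theta$
$$E\langle U(X)-\bar U,\theta\rangle^2\le\lambda^2|\theta|^2.\tag{4}$$

The variable $Y_1$ has $O(n)$ values, so the mutual information satisfies
$$I(X;Y)\le O(\log n)+Cn/(2\lambda^2)=o(n).$$
The conditional law of $X$ given $Y$ therefore has expected relative entropy $o(n)$. Marton's inequality provides a variable $\tilde X$, uniform given $Y$, at expected Hamming distance $o(n)$ from $X$.

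Define the drift
$$\Delta_Y(y)=\langle\bar U,\theta(y)\rangle=E\big[G(X,y)-G(\tilde X,y)\mid Y\big].$$
For an independent uniform $\tilde y$, Jensen's inequality and (3) give
$$E\Delta_Y(\tilde y)^2\le E\big(G(X,\tilde y)-G(\tilde X,\tilde y)\big)^2=o(1).\tag{5}$$

*Step 3: Uniform values of the other variables.* For a fixed vector $\theta$, put
$$\Psi(\theta)=E_Y\,d\Big(\operatorname{Law}\big(\langle U(X)-\bar U,\theta\rangle\mid Y\big),\ \operatorname{Law}(\sqrt{v_1}N)\Big).$$
We claim that $E\Psi(\theta(\tilde y))\to0$.

Given $Y$, take an independent copy $(X',\tilde X')$ of $(X,\tilde X)$. Put
$$W=G(X,\tilde y)-\Delta_Y(\tilde y),\qquad W'=G(X',\tilde y)-\Delta_Y(\tilde y).$$
By (5), this pair differs by $o(1)$ in $L^2$ from $(G(\tilde X,\tilde y),G(\tilde X',\tilde y))$. The variables $\tilde X,\tilde X',\tilde y$ are independent and uniform, and the two polynomials are uncorrelated. By Lemma 3.1, $W$ and $W'$ converge jointly to independent centered normal variables of variance $\lim v_1$.

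Given $(Y,\tilde y)$, the variables $W$ and $W'$ are independent and identically distributed. Expanding the square, we obtain for every test function $\psi$
$$E\big(E[\psi(W)\mid Y,\tilde y]-E\psi(\sqrt{v_1}N)\big)^2\to0.$$
Countably many test functions determine weak convergence, so the claim follows.

*Step 4: The actual values of the other variables.* By (4), $\Psi$ is $\lambda$-Lipschitz. Couple $y$ with a uniform vector by Marton's inequality. By (2), the expected distance between their images under $\theta$ is $O(\delta^{1/12})$. Hence
$$E\Psi(\theta(y))\le o(1)+O(\lambda\delta^{1/12})=o(1).\tag{6}$$

*Step 5: Induction.* Put $g_Y=g_0+\Delta_Y+Y_1$ and $h_1(a)=Eh(a+\sqrt{v_1}N)$. Then $h_1$ is a test function, and
$$g=g_Y(y)+\langle U(X)-\bar U,\theta(y)\rangle+O(n^{-1/2}).$$
Condition on $(Y,y)$ and use (6). This gives
$$E_\mu h(g)=Eh_1(g_Y(y))+o(1).$$

The coordinates of $\bar U$ lie in $[-1,1]$, so $g_Y$ is tame with the same constants for every $Y$. By (5),
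$$E\big|\sqrt{v(g_Y)}-\sqrt{v(g_0)}\big|=o(1).$$
Since $y$ is independent of $Y$, the induction hypothesis applies to each $g_Y$. It yields
$$E_\mu h(g)\ge\inf_aEh_1\big(a+\sqrt{v(g_0)}N\big)-o(1)=\inf_aEh\big(a+\sqrt{v(g)}N\big)-o(1).\qquad\square$$

### 4.3 Lower Bounds for Approximate Models

We need two short lemmas. The first supplies a test function, and the second removes components of low entropy.

**Lemma 4.1.** *Let $v>0$. Suppose the law of a real variable $W$ is not that of $A+\sqrt vN$ for any $A$ independent of $N$. Then some test function $h$ satisfies $Eh(W)<0$, and $Eh(a+\sqrt vN)\ge0$ for all $a$.*

*Proof.* The laws of the form $A+\sqrt vN$ form a convex set. The set is weakly closed, because tightness of such sums implies tightness of the variables $A$. Bounded Lipschitz functions generate the weak topology, so the Hahn–Banach theorem gives one that strictly separates the law of $W$ from this set. Add a constant and rescale. □

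**Lemma 4.2.** *Let $q$ be a mixture of $M=2^{o(n)}$ distributions, each a product over at most $r$ parts, with $r$ fixed. Apart from weight at most $\mathrm{TV}(q,p_\varphi)+o(1)$, the distribution $q$ is a mixture of these components conditioned on product sets, each with relative entropy $o(n)$.*

*Proof.* Put $H=nrM$. Call $x$ heavy for a component if one of its factors has density above $H$ at $x$, relative to the uniform distribution on its part. The points that are heavy for some component have uniform measure at most $Mr/H=1/n$. They have $p_\varphi$-measure $o(1)$, and hence $q$-measure at most $\mathrm{TV}(q,p_\varphi)+o(1)$.

The points that are not heavy for a given component form a product set. Discard the component if it gives this set probability below $1/n$, and otherwise condition on the set. The conditioned density is at most $nH^r=2^{o(n)}$. □

Together with Theorem 4.2, the next theorem gives the classification.

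**Theorem 4.5.** *Let $k\ge2$, and suppose $\varphi$ is not a Boltzmann mixture. There are $\varepsilon>0$ and $c_0$ such that, for each $c\ge c_0$, there is $\delta>0$ with the following property. With high probability, every sum-product network within distance $\varepsilon$ of $p_\varphi$ has size at least $2^{\delta n}$.*

*Proof.* Put $v_0=1-u$, and consider the law with density proportional to $\varphi(t)e^{-t^2/(2v_0)}$. If this were the law of $A+\sqrt{v_0}N$, then
$$\varphi(t)\propto E\exp\big(At/v_0-A^2/(2v_0)\big)$$
almost everywhere. By monotonicity the identity would hold everywhere. Boundedness as $t\to-\infty$ would force $A\ge0$, and the growth condition would force $A$ to be bounded. Then $\varphi$ would be a Boltzmann mixture, contrary to assumption.

Lemma 4.1 thus supplies a test function $h$ for $v=v_0$. The continuous function
$$I(t)=E\big[h(\sqrt{v_0}N)\,\varphi(t+\sqrt{v_0}N)\big]$$
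is negative at $0$. Choose a nonzero test function $\omega\ge0$ supported where $I<0$, and set
$$F(x)=\omega(z_1(x))\,h(z_2(x)).$$
By Lemma 3.1, $z_1$ and $z_2$ are asymptotically independent normal variables under the uniform distribution. Therefore
$$E_{p_\varphi}F\to E\big[\omega(\sqrt uN)I(\sqrt uN)\big]=-5\varepsilon<0,\tag{7}$$
which defines $\varepsilon$. Take $\rho$ and $c_0$ from Lemma 3.2(2) for this $\varepsilon$.

Suppose no $\delta$ works. Then there is a sequence of instances satisfying Lemma 3.2, with networks $q$ of size $2^{o(n)}$ within distance $\varepsilon$ of $p_\varphi$.

Decompose $q$ by Lemma 3.3. Split each factor according to its part's contribution to $z_1$, rounded to a multiple of $n^{-1/2}$. There are still $2^{o(n)}$ components, and $z_1$ is constant up to $o(1)$ on each. Now apply Lemma 4.2.

Let $\mu$ be a remaining component, and let $v$ be the cut variance of $z_2$ for its partition. Since $v\ge v_0-\varepsilon^2$, we have $Eh(a+\sqrt vN)\ge-\varepsilon$ for every $a$. Theorem 4.4 gives $E_\mu F\ge-\varepsilon-o(1)$. The discarded weight is at most $\varepsilon+o(1)$, and $|F|\le1$. Hence
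$$E_{p_\varphi}F\ge E_qF-2\varepsilon\ge-4\varepsilon-o(1),$$
which contradicts (7). □

For truncation, linear treewidth is enough.

**Theorem 4.6.** *Let $k\ge2$ and $c,\tau>0$. Suppose $\nu$ has no atoms and $\varphi$ is a truncation rule. There are $\varepsilon,\delta>0$ such that, with high probability, the following holds. If $f$ has treewidth at least $\tau n$, then every sum-product network within distance $\varepsilon$ of $p_\varphi$ has size at least $2^{\delta n}$.*

*Proof.* Take $v_*$ from Lemma 3.2(3). Every variable $A+\sqrt{v_*}N$ has an everywhere positive density, so none has the law of $N$ conditioned on $N\ge t_0$. Let $h$ be given by Lemma 4.1, and define $\varepsilon>0$ by $E_{p_\varphi}h(z)\to-5\varepsilon$.

Suppose again that networks of size $2^{o(n)}$ come within distance $\varepsilon$. Apply Lemma 3.3 with $\rho=\tau/2$, and then Lemma 4.2. Every remaining component $\mu$ has cut variance at least $v_*$, so Theorem 4.4 gives $E_\mu h(z)\ge-o(1)$. It follows that $E_{p_\varphi}h(z)\ge-3\varepsilon-o(1)$, a contradiction. □

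The treewidth is linear with high probability when $c>\ln2/(k\ln3-\ln(1+2^k))$ (Gao and Culberson, 2005). For $k=2$, it is linear whenever $c>1/2$ (Lee et al., 2012).

### 4.4 A Lower Bound for Exact Models

We now turn to the proportional distribution considered by Gao and Culberson, with a baseline $b$:
$$p(x)\propto f(x)-b,\qquad b\le\min f.$$
For $b\le0$, this is a mixture of $2^km+1$ product distributions: one for each table entry, and the uniform distribution. For every $b$, its ordinary rank across a cut is $O(n)$. We show that raising the baseline can nevertheless make its psd rank exponential.

Let $T_\eta$ be the noise operator, which multiplies $\chi_S$ by $\eta^{|S|}$. The next two lemmas give a noisy positive semidefinite function a square root of essentially low degree. We understand variable-by-variable smoothing of this kind to be the idea behind the recent exponential psd-rank bounds, in particular that of OpenAI (2026). We claim no priority for the two lemmas, and prove the form we need.

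**Lemma 4.3.** *Let $0<\gamma\le1$, $\lambda\ge1$ and $0<\eta\le\gamma/(4\lambda^2)$. Suppose $K\pm D\succeq0$. Put $P=K+\eta D$, $Q=K-\eta D$, $U=(\sqrt P+\sqrt Q)/2$ and $V=(\sqrt P-\sqrt Q)/2$. Then*
$$\operatorname{Tr}(U^2+\lambda V^2)^{1+\gamma}\le\tfrac12\operatorname{Tr}(K+D)^{1+\gamma}+\tfrac12\operatorname{Tr}(K-D)^{1+\gamma}.$$

*Proof.* Let $J=\operatorname{Tr}[D(P^\gamma-Q^\gamma)]$. For scalars $a,b\ge0$, not both zero,
$$a^\gamma(\sqrt a-\sqrt b)^2\le\max(a,b)^{\gamma-1}(a-b)^2\le\gamma^{-1}(a-b)(a^\gamma-b^\gamma).$$
Sum this over the eigenvalues $a$ of $P$ and $b$ of $Q$, weighted by the squared inner products of their eigenvectors. We obtain
$$\operatorname{Tr}(P^\gamma V^2)\le\eta J/(2\gamma).$$
In particular, $J\ge0$.

Let $W=U^2+\lambda V^2$. Since $U^2+V^2=K$, we have $W\preceq\lambda K\preceq2\lambda P$. The Löwner–Heinz inequality gives $W^\gamma\preceq2\lambda P^\gamma$. By convexity of $A\mapsto\operatorname{Tr}A^{1+\gamma}$,
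$$\operatorname{Tr}W^{1+\gamma}-\operatorname{Tr}K^{1+\gamma}\le(1+\gamma)(\lambda-1)\operatorname{Tr}(W^\gamma V^2)\le(1+\gamma)J/4.$$
The tangent inequalities at $P$ and $Q$, followed by convexity, show that the right side of the lemma is at least
$$\operatorname{Tr}K^{1+\gamma}+(1+\gamma)(1-\eta)J/2.$$
Since $\eta\le1/2$, the lemma follows. □

**Lemma 4.4.** *Let $\ell\ge2$ and $\eta=1/(2304\ell)$. Let $A$ map $\{-1,1\}^j$ to positive semidefinite $r\times r$ matrices of operator norm at most $\alpha$. Then $T_\eta A=R^TR$ for a matrix-valued function $R$ satisfying*
$$\sum_S12^{|S|}\|\hat R(S)\|_F^2\le r\alpha\exp(2^{-\ell}j).$$

*Proof.* Put $\gamma=1/(\ell-1)$ and $\lambda=24$, so that Lemma 4.3 applies. Let $Z(x)$ be the block column with blocks $\lambda^{-|S|/2}\chi_S(x)I_r$. By induction on $j$, we construct $H\succeq0$ with
$$Z(x)^THZ(x)=T_\eta A(x),\qquad\operatorname{Tr}H^{1+\gamma}\le E\operatorname{Tr}A^{1+\gamma}.$$

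For $j=0$, take $H=A$. Otherwise, let $K\pm D$ be the matrices constructed for the two restrictions $x_j=\pm1$. With $U,V$ as in Lemma 4.3, put
$$H=\begin{pmatrix}U&\sqrt\lambda V\end{pmatrix}^T\begin{pmatrix}U&\sqrt\lambda V\end{pmatrix}.$$
The identity holds because $(U+x_jV)^2=K+\eta x_jD$. The trace bound holds because $H$ and $U^2+\lambda V^2$ have the same nonzero eigenvalues.

Take $R(x)=H^{1/2}Z(x)$. The sum in the lemma equals $\operatorname{Tr}(\Omega H)$, where $\Omega$ is diagonal with blocks $2^{-|S|}I_r$. Hölder's inequality, with exponents $\ell$ and $1+\gamma$, bounds it by
$$\big(r(1+2^{-\ell})^j\big)^{1/\ell}\,r^{1/(1+\gamma)}\alpha\le r\alpha\exp(2^{-\ell}j).\qquad\square$$

We also use the rescaling theorem of Briët et al. (2015). If a matrix has entries in $[0,M]$ and psd rank $r$, then it has a psd factorization of size $r$ in which every factor has operator norm at most $\sqrt{rM}$.

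**Theorem 4.7.** *Let $k\ge6$, and let $c$ be sufficiently large in terms of $k$ and $\nu$. There is $\delta>0$ such that, with high probability, the interval*
$$\bar f-m/(\ln c)^{k+1}\le b\le\min f$$
*is nonempty, and for every $b$ in it, $f-b$ has psd rank at least $2^{\delta n}$ across every balanced cut. Consequently, every Born machine or junction tree with hidden variables that represents $p\propto f-b$ exactly has size $2^{\Omega(n)}$.*

*Proof.* Independent scopes are distinct with high probability, so we may draw them independently. The following three facts hold with high probability.

(i) For all $x$, $|f(x)-\bar f|\le2m/\sqrt c$. This follows from Hoeffding's inequality and a union bound. It makes the interval nonempty for large $c$.

(ii) For a balanced cut, let $\mathcal E$ be the set of scopes with at least three variables on each side. There is $a=a(k,\nu)>0$ such that, for every balanced cut,
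$$\sum_{e\in\mathcal E}|\hat f(e)|\ge am.$$
For a fixed cut, this is a sum of $m$ independent bounded terms with means at least $2a$. For large $c$, Hoeffding's inequality permits a union bound over all cuts.

(iii) There is $\zeta=\zeta(k)>0$ such that the following holds with $t=\lfloor\zeta n/c^4\rfloor$. In any family of $s$ scopes, $1\le s\le2t$, fewer than $5s/2$ occurrences belong to variables that occur more than once.

Indeed, a violation requires at least $5s/4$ repeats when the $ks$ occurrences are exposed in order. Its probability is at most
$$\sum_{s\le2t}\binom ms2^{ks}(2ks/n)^{5s/4}\le\sum_{s\le2t}\Big(3c\,2^k(2k)^{5/4}(s/n)^{1/4}\Big)^s,$$
which tends to zero for small $\zeta$.

*A linear functional.* Fix $b$ and a balanced cut $(L_1,L_2)$. For $T\subseteq\mathcal E$, let $\partial T$ be the symmetric difference of its scopes. If $1\le|T|\le2t$, then (iii) shows that $|\partial T|>k|T|/2$ and that $\partial T$ meets both sides. Hence both maps $T\mapsto\partial T\cap L_i$ are injective on families of size at most $t$.

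Choose signs $s_e$ with $s_e\hat f(e)=-|\hat f(e)|$, and let $s_T=\prod_{e\in T}s_e$. Following Grigoriev (2001) and Schoenebeck (2008), define
$$\Lambda(g)=\sum_{T\subseteq\mathcal E,\ |T|\le t}s_T\,\hat g(\partial T).$$

This functional is nonnegative on squares of polynomials of degree at most $d_0=kt/8$. To see this, relate two sets $S,S'$ of size at most $d_0$ if $S\triangle S'=\partial T$ for some $T$ with $|T|\le t$. Such a $T$ has size at most $t/2$ and is unique. The relation is therefore an equivalence, and the families compose by symmetric difference. If $T(S)$ relates $S$ to a fixed member of its class, then
$$\Lambda(g^2)=\sum_{\text{classes}}\Big(\sum_{S\text{ in the class}}s_{T(S)}\hat g(S)\Big)^2\ge0.$$

Choose $\ell=O(\ln c)$ with $2^{-\ell}n\le d_0/4$, and take $\eta$ as in Lemma 4.4. Families with $|T|\ge2$ have $|\partial T|>k$, so they contribute nothing for $f$. By (ii), for large $c$ and $n$,
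$$\Lambda\big(T_\eta(f-b)\big)=\bar f-b-\eta^k\sum_{e\in\mathcal E}|\hat f(e)|\le-1.\tag{8}$$

*Small factorizations contradict (8).* Suppose $f-b$ has psd rank $r$ across the cut. Since $0\le f-b\le2m$, we may assume that its factors have norm at most $\sqrt{2mr}$. Lemma 4.4 gives functions $R_1,R_2$ on the two sides such that
$$T_\eta(f-b)=\|R_1R_2^T\|_F^2.$$
Let $R'$ be the part of $R_1R_2^T$ of total degree at most $d_0$. Then $\Lambda(\|R'\|_F^2)\ge0$.

For $i=1,2$, put $g_i=\sum_S2^{|S|}\|\hat R_i(S)\|_F\chi_S$, and let $a_i$ be the vector of Walsh coefficients of $g_i^2$. Every term in the expansion of $\|R_1R_2^T\|_F^2-\|R'\|_F^2$ involves a coefficient of degree above $d_0$. So the Walsh coefficient of this difference at a set $S$ has absolute value at most
$$2^{-d_0}a_1(S\cap L_1)\,a_2(S\cap L_2).$$

By Bonami's hypercontractive inequality (O'Donnell, 2014) and Lemma 4.4,
$$\|a_i\|_2=\|g_i\|_4^2\le\sum_S3^{|S|}\hat g_i(S)^2\le r\sqrt{2mr}\,\exp(2^{-\ell}|L_i|).$$
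Now use (8), the injectivity of both maps, and the Cauchy–Schwarz inequality:
$$1\le2^{-d_0}\sum_{|T|\le t}a_1(\partial T\cap L_1)\,a_2(\partial T\cap L_2)\le2^{-d_0}\cdot2mr^3e^{d_0/4}.$$
Since $d_0=\Omega(n)$, we conclude that $r=2^{\Omega(n)}$. □

## 5 Conclusions

On random additive functions, approximation and hidden variables do not remove the exponential space barrier for sum-product models. With truncation selection and continuous fitness values, the barrier appears in the first generation whenever the treewidth is linear. Among the rules of Definition 2.1, only Boltzmann mixtures avoid it at every density. The reason is that a small model of nearly full entropy can shift the fitness distribution, but cannot narrow its Gaussian residue.

The results suggest two ways around this first-generation barrier. One is to use Boltzmann selection, and the other is to use squared models with signed parameters. Theorem 4.7 shows that Born machines still face a barrier when exactness is required.

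Our bounds concern the size of a model that follows selection. They do not bound optimization time, since an EDA may succeed with an inaccurate model. Several questions remain open:

- Is $2^{O(\sqrt n)}$ optimal for Boltzmann selection?
- At what density does tournament selection become exponential?
- Does Theorem 4.7 have an analogue for orders below 6?
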